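\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\Comp}{\textsc{Comp}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\ty}[1]{\langle #1\rangle}
\newcommand{\wrd}[1]{\texttt{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\begin{document}

\title{Completing sign mappings: a Horn dichotomy and the hardness of signotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of completing a partial sign mapping of fixed rank $r\ge3$ so that it avoids a fixed family of sign patterns on $r+1$ elements. Bergold, Scheucher and Schr\"oder used a computer search to prove \NP-completeness for $41$ families of rank~$3$ and $2328$ families of rank~$4$. We classify, in every rank $r\ge3$, all families in which each pattern has at least three minus signs or no two consecutive plus signs. For these, the problem is in \PP{} if the allowed patterns form a Horn relation, and \NP-complete otherwise. This contains their hardness theorems and decides the remaining cases of their two benchmarks. Our proofs do not use a computer. We also show that completing a partial signotope is \NP-complete in every rank $r\ge3$. In rank~$3$, this is the completion problem for simple Euclidean pseudoline arrangements.
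\end{abstract}

\section{Introduction}

Suppose that some of the triple orientations of a geometric configuration are prescribed. How hard is it to decide whether the others can be filled in consistently? This completion problem (\Comp) is \NP-complete for cyclic orders~\cite{GM77}, for CC-systems~\cite{Knu92} and for chirotopes of rank~$3$~\cite{Bai05}. Bergold, Scheucher and Schr\"oder~\cite{BSS24} began a systematic study for sign mappings of rank $r$ that avoid a family $\calF\subseteq\{+,-\}^{r+1}$.

Their SAT-based gadget search was run on families in which no word has two consecutive plus signs. Of the $144$ non-isomorphic families of rank~$3$, they proved $41$ to be hard and $20$ to be easy. Of the $4351$ families in their rank~$4$ benchmark, they proved $2328$ to be hard. Their only hard families beyond rank $4$ consist of the two alternating words, in even rank. When the search fails, it does not tell us whether the problem is easy.

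\subparagraph{Results}
We call $\calF$ \emph{admissible} if each of its words has at least three minus signs or no two consecutive plus signs. For every $r\ge3$ and every admissible family, we show that \Comp{} is in \PP{} if the sets of minus positions of the allowed words are closed under intersection, and \NP-complete otherwise (Theorem~\ref{thm:main}). The algorithm is classical. Our contribution is that it accounts for all tractable admissible families, unless $\PP=\NP$.

In particular, the two benchmarks contain $44$ and $2816$ hard families, and all their other families are easy. The alternating words give a hard problem in odd rank as well. The dichotomy can fail if ``three minus signs'' is replaced by ``two minus signs'' (Proposition~\ref{prop:sharp}).

Two further results go beyond admissible families. First, \Comp{} is \NP-complete for signotopes of every rank $r\ge3$ (Theorem~\ref{thm:signotopes}). The question of the complexity of signotope completion goes back to Felsner, G\"artner and Tschirschnitz~\cite{FGT05} and, to our knowledge, was open. Second, as $r\to\infty$, \Comp{} is \NP-complete for almost all families that allow a constant word (Theorem~\ref{thm:almost}).

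Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:thms} states the theorems. Section~\ref{sec:comb} explains how gadgets are combined. The dichotomy is proved in Sections~\ref{sec:three} and~\ref{sec:other}. Section~\ref{sec:sig} treats signotopes, and Section~\ref{sec:rest} contains the remaining proofs.

\subparagraph{Related work}
From~\cite{BSS24} we take the plan of joining clause gadgets by propagating gadgets and filling all other tuples with~$+$. There, variables are stored in tuples of consecutive elements. We drop this restriction, and we allow all gadgets to share some elements.

The tractability of Horn relations and the extraction of a disjunction from a non-Horn relation are standard since Schaefer's work~\cite{Sch78}. His hardness theorem does not apply directly, because here every $(r+1)$-subset carries a constraint. Bodirsky and Guzm\'an-Pro~\cite{BG23} used Boolean constraints to classify a related problem without a given order, the completion of orientations with forbidden tournaments.

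Our reductions select one literal per clause and exclude complementary selections, as in Karp's reduction to \textsc{Clique}~\cite{Kar72}. Wiring diagrams with blocks of wires and one extra wire per constraint also occur in Marc's proof that computing flip distances is hard~\cite{Mar26}.

\section{Preliminaries}\label{sec:prelim}

Let $E$ be a finite linearly ordered set. A \emph{tuple} is an $r$-subset of $E$, listed increasingly. A \emph{sign mapping of rank $r$} assigns $+$ or $-$ to every tuple, while a \emph{partial} one may leave tuples unset. A \emph{packet} is a subset $P=\{p_0<\dots<p_r\}$, and its \emph{face}~$i$ is $P^i=P\setminus\{p_i\}$. The \emph{word} of $P$ under $\sigma$ is $\sigma(P^r)\cdots\sigma(P^0)$, so the faces appear in lexicographic order. We say that $\sigma$ \emph{avoids} $\calF\subseteq\{+,-\}^{r+1}$ if no packet has its word in $\calF$. A \emph{completion} of a partial mapping is an extension to all tuples that avoids $\calF$.

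\begin{problem}[$\calF$-\Comp]
Given a partial sign mapping of rank $r$ on $[n]=\{1,\dots,n\}$, decide whether it has a completion.
\end{problem}

Here $r$ and $\calF$ are fixed, so the problem is in \NP.

The \emph{type} of $P$ is the set $\{i:\sigma(P^i)=-\}$. We write $\ty{02}$ for the type $\{0,2\}$, to distinguish types from tuples. For example, $\wrd{+-+-}$ has type $\ty{02}$ and $\wrd{+-{}-+}$ has type $\ty{12}$. A type is \emph{forbidden} if its word is in $\calF$, and $R$ denotes the set of the other, \emph{allowed} types. The family $\calF$ is \emph{Horn} if $R$ is closed under intersection. Otherwise it has a \emph{witness}, that is, a pair $A,B\in R$ with $A\cap B\notin R$. Reversing the order of $E$ reverses all words, replaces $i$ by $r-i$ in all types, and preserves the complexity.

\begin{lemma}[cf.~\cite{Sch78}]\label{lem:horn}
If $\calF$ is Horn, then $\calF$-\Comp{} is in \PP.
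\end{lemma}
\begin{proof}
Give all unset tuples the sign $+$. While some packet has a forbidden type $D$, do the following. If $D$ has no allowed superset, reject. Otherwise it has a least allowed superset, and we set the corresponding faces to $-$. Every tuple that is minus during this process is minus in every completion. When no forbidden type is left, we accept if and only if no prescribed sign was changed.
\end{proof}

\begin{lemma}\label{lem:window}
Let $\emptyset\in R$ and $0\le g\le r-3$. Let $\calF_g$ be the rank $3$ family in which $D\subseteq\{0,1,2,3\}$ is allowed if and only if $\{g+i:i\in D\}\in R$. Then $\calF_g$-\Comp{} reduces to $\calF$-\Comp.
\end{lemma}
\begin{proof}
Add $g$ new elements before $[n]$ and $r-3-g$ after it. A tuple containing all new elements inherits the entry of its three old elements. All other tuples get $+$. A packet that misses a new element has type $\emptyset$. Any other packet has the type of its four old elements, shifted by $g$.
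\end{proof}

\subsection{Gadgets}

Consider a partial sign mapping with some distinguished unset tuples, called \emph{ports}. There are two \emph{kinds} of ports: an \emph{input} is \emph{true} if it has sign $+$, and an \emph{output} is \emph{true} if it has sign $-$. The mapping is a \emph{gadget} if
\begin{itemize}
\item[(G1)] every completion has a true port, and
\item[(G2)] every port is the only true port of some completion.
\end{itemize}
Thus (G1) says that if all inputs are minus, then some output is minus. Fixing a port to its false sign leaves a gadget on the other ports.

An \emph{OR} has two outputs, a \emph{NAND} has two inputs, and a \emph{propagator} has one input and one output. A gadget with two ports is \emph{slack} if some completion makes both true. It is \emph{straight} if its ports are its first $r$ and its last $r$ elements.

A tuple of a gadget is \emph{live} if it is minus or unset. A port $X$ is \emph{exposed} if no other live tuple has both its minimum and its maximum in $X$. A port consisting of consecutive elements is always exposed. We use exposure in the following form:
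\begin{itemize}
\item[(E)] If $X$ is exposed, $S\subset X$ has $r-1$ elements, and $S\cup\{u\}\ne X$ is a live tuple, then $u\notin[\min S,\max S]$.
\end{itemize}

\section{Hard structures}\label{sec:thms}

\begin{theorem}\label{thm:main}
Let $r\ge3$ and $\calF\subseteq\{+,-\}^{r+1}$. Suppose that each word of $\calF$ has at least three minus signs or no two consecutive plus signs. Then $\calF$-\Comp{} is in \PP{} if $\calF$ is Horn, and \NP-complete otherwise.
\end{theorem}

The three parts of the following corollary strengthen Theorems 3.1, 3.2 and 3.3 of~\cite{BSS24}, respectively. Families are counted up to reversal.

\begin{corollary}\label{cor:counts}\leavevmode
\begin{itemize}
\item[(a)] Of the $144$ families of rank $3$ without two consecutive plus signs, $44$ have an \NP-complete completion problem. For the other $100$ it is in \PP.
\item[(b)] Of the $4351$ nonempty families of rank $4$ without two consecutive plus signs, $2816$ have an \NP-complete completion problem. For the other $1535$ it is in \PP.
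\item[(c)] For every $r\ge3$, \Comp{} is \NP-complete if $\calF$ consists of one or both alternating words.
\end{itemize}
\end{corollary}

Unless $\PP=\NP$, the number three in Theorem~\ref{thm:main} cannot be lowered.

\begin{proposition}\label{prop:sharp}
For every $r\ge3$ there is a non-Horn family $\calF$, all of whose words have at least two minus signs, such that $\calF$-\Comp{} is in \PP.
\end{proposition}

A \emph{signotope} is a sign mapping in which the word of every packet has at most one sign change. Signotopes of rank $3$ encode simple marked Euclidean pseudoline arrangements~\cite{FW01}. They forbid $\wrd{++-+}$, so gadgets cannot be combined by filling in plus signs, and we need a separate reduction.

\begin{theorem}\label{thm:signotopes}
For every $r\ge3$, it is \NP-complete to decide whether a partial sign mapping of rank $r$ extends to a signotope.
\end{theorem}

If $\calF$ contains both constant words, then by Ramsey's theorem only finitely many instances are completable. This accounts for a quarter of all families. In high rank almost all the others are hard.

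\begin{theorem}\label{thm:almost}
Let $r\ge4$. Among the families $\calF\subseteq\{+,-\}^{r+1}$ that do not contain both constant words, the proportion for which $\calF$-\Comp{} is \NP-complete is at least $1-(1-2^{-10})^{\lfloor (r+1)/4\rfloor}$.
\end{theorem}

\section{Combination of gadgets}\label{sec:comb}

For $d\in\{0,1,2\}$, we call $\calF$ \emph{$d$-tolerant} if $R$ contains all types of size at most one and, in addition,
\begin{itemize}
\item for $d=0$, all types of size two;
\item for $d=1$, all types of size two that contain $0$ or $r$;
\item for $d=2$, the types $\{0,1\}$, $\{0,r\}$ and $\{r-1,r\}$.
\end{itemize}
The definition immediately gives the following property.
\begin{itemize}
\item[(T)] If the minus faces of a packet are exactly $S\cup\{u\}$ and $S\cup\{v\}$, and at least $d$ of the elements $u,v$ lie outside $[\min S,\max S]$, then its type is allowed.
\end{itemize}

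Let $\gamma_1,\gamma_2$ be gadgets on sets $E_1,E_2$ such that $X=E_1\cap E_2$ is an input of one and an output of the other. To \emph{glue} them, we extend both orders to $E_1\cup E_2$ and give the sign $+$ to all tuples contained in neither set. The ports of the result are the ports other than $X$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\calF$ be $d$-tolerant, and let $X$ be exposed in at least $d$ of the gadgets $\gamma_1,\gamma_2$. Then gluing yields a gadget. If both have two ports and one is slack, then the result is slack. If all ports of both are exposed, then so are all ports of the result.
\end{lemma}
\begin{proof}
We first show that completions of $\gamma_1$ and $\gamma_2$ that agree on $X$ combine to a completion. A packet $Q$ contained in neither $E_1$ nor $E_2$ has elements $u\in E_1\setminus X$ and $v\in E_2\setminus X$. With $S=Q\setminus\{u,v\}$, only $S\cup\{u\}$ and $S\cup\{v\}$ can be minus. If both are, then they lie in $E_1$ and $E_2$, respectively. Hence $S\subset X$, and (E) and (T) apply.

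In any completion, $X$ is false in one of the two gadgets, which then has another true port. This is (G1). For (G2), let $Y\neq X$ be a port of, say, $\gamma_1$. Combine a completion of $\gamma_1$ in which only $Y$ is true with one of $\gamma_2$ in which only $X$ is true. For slackness, make both ports of the slack gadget true and make $X$ false in the other.

Finally, suppose that all ports are exposed. If a live tuple of $\gamma_2$ has both extreme elements in $Y$, then they lie in $X$, so the tuple is $X$. This contradicts the exposure of $Y$ in $\gamma_1$.
\end{proof}

Let $J\subseteq\{0,\dots,r-1\}$. For tuples $X=(x_0,\dots,x_{r-1})$ and $Y=(y_0,\dots,y_{r-1})$, we write $X\prec_JY$ if $x_j=y_j$ for all $j\in J$, and $x_h<y_g$ for every maximal interval $[g,h]$ of $\{0,\dots,r-1\}\setminus J$. This determines the order on $X\cup Y$. For $J=\emptyset$ it says that $\max X<\min Y$.

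\begin{lemma}[Reduction]\label{lem:red}
Let $\calF$ be $d$-tolerant and $|J|\le r-2$, with $J=\emptyset$ if $d\ge1$. Suppose that there are gadgets $\kappa,\nu,\lambda$ with the following properties.
\begin{itemize}
\item[(i)] $\kappa$ has three ports and $\nu$ has two, all five of the same kind. Within each of these two gadgets, the ports agree in the coordinates in $J$.
\item[(ii)] $\lambda$ has two ports $X\prec_JY$, both of the other kind.
\item[(iii)] $\nu$ or $\lambda$ is slack.
\item[(iv)] If $d\ge1$, the ports of $\lambda$ are exposed. If $d=2$, so are those of $\kappa$ and $\nu$.
\end{itemize}
Then $\calF$-\Comp{} is \NP-hard.
\end{lemma}
\begin{proof}
Let $\phi$ be a 3SAT formula with three distinct variables in each clause. A \emph{conflict} is a pair of occurrences of complementary literals. The formula is satisfiable if and only if one can select an occurrence in each clause without selecting both members of a conflict.

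\emph{Construction.} Take a copy of $\kappa$ for each clause and a copy of $\nu$ for each conflict, with ports corresponding to the occurrences involved. Call these copies \emph{nodes} and list them in any order. For each $j\in J$, identify the $j$-th coordinates of all their ports. The nodes then share a set $K$ of $|J|$ elements and are otherwise disjoint. In each of the $|K|+1$ gaps of $K$, order the elements node by node. Now $X\prec_JY$ whenever $X$ is a port of an earlier node than $Y$.

For each conflict and each of its two occurrences, join the corresponding ports of the conflict node and the clause node by a copy of $\lambda$, called a \emph{link}. The elements of a link outside its ports are new, and we call them \emph{inner}. Extend the orders to one linear order. Nodes and links are called \emph{blocks}, and tuples contained in no block get $+$.

The nodes and links form a simple bipartite graph. Hence the intersection of two blocks lies in a single node. A link meets a node in a port or in $K$. It follows that a tuple lying in two blocks is a port of both, so the partial mapping is well defined.

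\emph{From a completion to a selection.} Select a true port in each clause node. Suppose that both members of a conflict are selected. These ports are false in their links, so the opposite ports are true in the links. Then both ports of the conflict node are false, contradicting (G1).

\emph{From a selection to a completion.} In each clause node make the selected port the only true one. If $\nu$ is slack, make exactly the ports of unselected occurrences true in each conflict node. Every link then has exactly one true port. If $\nu$ is not slack, make exactly one such port true in each conflict node. Every link then has at least one true port, and $\lambda$ is slack. In both cases all blocks can be completed consistently.

Let $Q$ be a packet contained in no block. We claim that some $u,v\in Q$ lie in no common block. Suppose otherwise. If $Q$ contains an inner element of a link, then it lies in that link. So it has no inner elements. The nodes meeting $Q\setminus K$ are pairwise adjacent, so there are at most two. Then $Q$ lies in one node or in the unique link between the two, a contradiction.

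Put $S=Q\setminus\{u,v\}$. Only $U=S\cup\{u\}$ and $V=S\cup\{v\}$ can be minus faces of $Q$, and we may assume that both are. Choose blocks $B_U\supseteq U$ and $B_V\supseteq V$, taking nodes where possible. They are distinct, and they are not both nodes since $|K|<|S|$. Say that $B_V$ is a link, so that $V$ is not a port. As $S\subseteq B_U\cap B_V$, it lies in a port $X$ of $B_V$. If $d\ge1$, then (E) gives $v\notin[\min S,\max S]$.

If $d=2$, the same holds for $u$. Indeed, if $B_U$ is a link we argue as before. If it is a node, then $X$ is an exposed port of $B_U$, and $U\ne X$ because $u\notin B_V$. By (T), the type of $Q$ is allowed.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} for rank 3}\label{sec:three}

By Lemma~\ref{lem:horn}, only hardness has to be shown. Let $\calF$ be admissible of rank $3$ and not Horn. The only types of size at most two that can be forbidden are $\ty{02}$, $\ty{12}$ and $\ty{13}$, so $\calF$ is $2$-tolerant. The members of a witness are incomparable. Hence they are the two supersets of size three of one of these types. Up to reversal, their intersection is $\ty{02}$ or $\ty{12}$. We apply Lemma~\ref{lem:red} with $J=\emptyset$.

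In explicit gadgets, all tuples not mentioned are plus. In the tables, each row specifies a completion by the unset tuples that become minus. It lists all packets with at least two minus faces, together with their types.

\subsection{The witness \texorpdfstring{$\ty{012},\ty{023}$}{012, 023}}

Since $\ty{02}$ is forbidden, every completion obeys the following rule for $a<b<c<e$:
\begin{equation}\label{eq:02}
\text{if $bce$ and $abe$ are minus, then $ace$ or $abc$ is minus.}
\end{equation}
On $[4]$, let $124$ be minus, with input $234$ and output $123$. This is a straight propagator, where (G2) is shown by the types $\ty{2}$ and $\ty{023}$.

\begin{claim}\label{cl:a}
On $[6]$, let $125,234,236,346$ be minus and let $123,235,345,356,456$ be unset. This is a gadget with input $456$ and outputs $123,345$, all exposed.
\end{claim}
\begin{proof}
Let $456$ be minus and $345$ plus. Applying \eqref{eq:02} to $3456$, $2356$ and $1235$ shows in turn that $356$, $235$ and $123$ are minus. The ports consist of consecutive elements, and (G2) follows from the table.
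\[
\begin{array}{l|l}
\text{none}&2346:\ty{023}\\
345,456&2346,3456:\ty{023};\quad 2345:\ty{03}\\
123,235,356,456&1235,2346,2356:\ty{023};\quad 3456:\ty{012};\\
&1234,1236:\ty{03};\quad 2345:\ty{23}
\end{array}
\]
\end{proof}

\begin{claim}\label{cl:b}
On $[6]$, let $124,126,246$ be minus and let $125,235,256,456$ be unset. This is a slack NAND with exposed inputs $235$ and $456$.
\end{claim}
\begin{proof}
If $456$ is minus, then \eqref{eq:02} for $2456$ and $1256$ makes $256$ and $125$ minus. By \eqref{eq:02} for $1235$, the tuple $235$ is plus. No live tuple other than $235$ has both extreme elements in $235$, and $456$ is consecutive. The required completions are the following.
\[
\begin{array}{l|l}
\text{none, or only }235&1246:\ty{023}\\
125,256,456&1246,1256:\ty{023};\quad 2456:\ty{012};\quad 1245:\ty{23}
\end{array}
\]
\end{proof}

Fixing the input of Claim~\ref{cl:a} to minus gives an OR $\nu$. Gluing a copy of $\nu$ to that input instead gives a gadget $\kappa$ with three outputs. Gluing two propagators in succession to the input $456$ of Claim~\ref{cl:b} gives a slack NAND $\lambda$ on $[8]$ with inputs $235$ and $678$. All ports are exposed by Lemma~\ref{lem:glue}, so Lemma~\ref{lem:red} applies with $d=2$.

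\subsection{The witness \texorpdfstring{$\ty{012},\ty{123}$}{012, 123}}

Now $\ty{12}$ is forbidden, which gives the following rule for $a<b<c<e$:
\begin{equation}\label{eq:12}
\text{if $abe$ and $ace$ are minus, then $abc$ or $bce$ is minus.}
\end{equation}
On $[4]$, let $124,134$ be minus, with outputs $123$ and $234$. This is a straight OR.

Suppose first that $\ty{02},\ty{13}\in R$. Then $\calF$ is $1$-tolerant. On $[4]$, let $234$ be plus, with inputs $124,134$ and exposed output $123$. This is a gadget by \eqref{eq:12} and the allowed types $\ty1,\ty2,\ty{123}$. Fixing its output to plus gives a slack NAND $\nu$. Gluing a copy of $\nu$ to the output instead gives a gadget $\kappa$ with three inputs. For $\lambda$, glue the last port of a straight OR to the input $124$ of $\nu$, and the first port of another to the input $134$. The result is a straight OR on $\{0,\dots,5\}$. Lemma~\ref{lem:red} applies with $d=1$.

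Otherwise we may assume, by reversal, that $\ty{13}$ is forbidden. We use two more gadgets.

\begin{claim}\label{cl:c}
On $[5]$, let $125,135,145$ be minus and let all other tuples be unset. This is a gadget with exposed outputs $123,234,345$.
\end{claim}
\begin{proof}
Suppose that all outputs are plus. By \eqref{eq:12} for $1235$ and $1345$, the tuples $235$ and $134$ are minus. By \eqref{eq:12} for $1245$, so is $124$ or $245$. Then $1234$ or $2345$ has type $\ty{12}$, a contradiction. The ports are consecutive, and (G2) follows from the table.
\[
\begin{array}{l|l}
123,124,134&1234,1235,1245,1345:\ty{123}\\
235,245,345&1235,1245,1345,2345:\ty{012}\\
124,134,234,235&1234,1235:\ty{012};\quad 1245,1345:\ty{123};\quad 2345:\ty{23}
\end{array}
\]
\end{proof}

\begin{claim}\label{cl:d}
On $[6]$, let $126,156,256$ be minus and let $145,146,234,245,246$ be unset. This is a slack NAND with exposed inputs $145$ and $234$.
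\end{claim}
\begin{proof}
Let $145$ be minus. Then $146$ is minus, since $1456$ cannot have type $\ty{13}$. By \eqref{eq:12} for $1246$, also $246$ is minus. Since $2346$ cannot have type $\ty{13}$, the tuple $234$ is plus. No live tuple other than $145$ has both extreme elements in $145$, and $234$ is consecutive. The required completions are the following.
\[
\begin{array}{l|l}
\text{none, or only }234&1256:\ty{012}\\
145,146,245,246&1246,1256:\ty{012};\quad 1456,2456:\ty{123};\quad 1245:\ty{01}
\end{array}
\]
\end{proof}

Let $\nu$ be this NAND. Gluing a copy of it to each output of Claim~\ref{cl:c} gives $\kappa$. For $\lambda$, glue the last port of a straight OR to the input $234$ of $\nu$, and the first port of another to $145$. The remaining outputs are $(z,2,3)$ and $(4,5,z')$, with new elements $z<2$ and $z'>5$. All ports are exposed by Lemma~\ref{lem:glue}, so Lemma~\ref{lem:red} applies with $d=2$. This finishes rank $3$.

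\section{Proof of Theorem~\ref{thm:main} for other settings}\label{sec:other}

Let $r\ge4$ and let $\calF$ be admissible and not Horn. The only word of length at least five with at most two minus signs and no two consecutive plus signs is $\wrd{+-+-+}$. Hence either $\calF$ is $0$-tolerant, or $r=4$ and $\ty{13}$ is the only forbidden type of size at most two.

\subsection{All forbidden words have at least three minus signs}

Here $d=0$, so exposure plays no role. Let $M$ be an inclusion-minimal forbidden type, and choose $k<l<m$ in $M$. On a single packet $P$, take $P^k,P^l,P^m$ as inputs. Let the other faces in $M$ be minus and the faces outside $M$ be plus. An assignment of the inputs is a completion unless all three are minus. This is our gadget $\kappa$. Fixing $P^l$ to minus gives a slack NAND $\nu$ with inputs $P^k,P^m$.

\begin{claim}
For some $i<j$ there is an OR on a single packet $P$ with outputs $P^i,P^j$.
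\end{claim}
\begin{proof}
Choose a witness $A,B$ with $|A\triangle B|$ minimum, and put $C=A\cap B$. Let the faces in $C$ be minus, those in $A\triangle B$ unset, and all others plus. As outputs take one face in $A\setminus B$ and one in $B\setminus A$. The types $A$ and $B$ show (G2).

Let $D$ be the type of a completion. Since $D\ne C$, we may assume that $D$ meets $A\setminus C$. Then $|D\triangle A|<|A\triangle B|$, so $D\cap A\in R$ by minimality. Now $D\cap A$ and $B$ form a witness, and minimality gives $D\cap A=A$. This proves (G1).
\end{proof}

Let $J$ be the complement of $[i,j-1]\cup[k,m-1]$ in $\{0,\dots,r-1\}$. Then $|J|\le r-2$, and the ports of $\kappa$ agree in the coordinates in $J$. It remains to construct $\lambda$.

\begin{claim}
There is an OR with outputs $X\prec_JY$.
\end{claim}
\begin{proof}
Start with $X=Y$. A \emph{step} with parameters $a<b$ creates a new element $z$ immediately after $x_{a-1}$, or before all elements if $a=0$. In the packet $P=X\cup\{z\}$ we have $X=P^a$, and we replace $X$ by $P^b$. So coordinate $a$ becomes $z$, coordinate $t$ becomes the old $x_{t-1}$ for $a<t<b$, and the other coordinates stay. No coordinate increases.

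Perform $2r+1$ steps, alternating between the parameters $(i,j)$ and $(k,m)$ and beginning with $(i,j)$. Put the OR on the packets of the odd steps and $\nu$ on those of the even steps. By Lemma~\ref{lem:glue}, this gives an OR whose outputs are $Y$ and the final $X$. They agree in the coordinates in $J$.

Let $[g,h]$ be a maximal interval of the complement of $J$. Then $g\in\{i,k\}$, so $x_g<y_g$ after two steps. Suppose that $x_{t-1}<y_g$ at some point, where $g<t\le h$. One of the next two steps replaces coordinate $t$ by $x_{t-1}$ or by a new immediate successor of $x_{t-1}$. Afterwards $x_t<y_g$. By induction, $x_h<y_g$ after $2r$ steps.
\end{proof}

Lemma~\ref{lem:red} now gives hardness.

\subsection{Rank 4 with \texorpdfstring{$\ty{13}$}{13} forbidden}

The family is $1$-tolerant, and we use $d=1$ and $J=\emptyset$. So each gluing needs exposure on one side only. In a gadget on a single packet $P$, the faces $P^0$ and $P^4$ are exposed whenever they are ports. Let $\nu_0$ be the slack NAND on $P$ with inputs $P^1,P^3$ and all other faces plus.

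Let $C$ be the intersection of a witness, so $|C|\le3$. If $C\not\supseteq\ty{13}$, then $|C|=3$ and both supersets of $C$ of size four are allowed. Up to reversal, $C$ is then one of $\ty{014},\ty{024},\ty{012},\ty{023}$.

\subparagraph{Case 1: $C=\{0,c,4\}$ with $c\in\{1,2\}$}
Let the faces $c,4$ be minus, with input $P^0$ and outputs $P^{3-c},P^3$. This is a gadget. Fixing its input gives an OR $\nu$, and gluing a copy of $\nu$ to the input gives $\kappa$. Fixing the output $P^{3-c}$ gives a propagator from $P^0$ to $P^3$.

A straight slack NAND on five elements has inputs $P^0,P^4$, face $c$ minus and the other two faces plus. Given a straight slack NAND on $n\ge5$ elements, glue its last port to the output $P^3$ of the propagator. Its other elements precede $p_0$, so the result is a straight slack NAND on $n+1$ elements. For $\lambda$ we take the one on eight elements.

\subparagraph{Case 2: $C=\{0,2,c\}$ with $c\in\{1,3\}$}
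For $\kappa$, take the faces in $C$ as inputs and let the others be plus. Put $\nu=\nu_0$. Making the faces $2,c$ minus and face $4-c$ plus gives a straight propagator with input $P^0$ and output $P^4$. Four copies glue to a straight propagator on eight elements.

Making the faces in $C$ minus gives an OR with outputs $P^{4-c},P^4$. Glue the input of the long propagator to $P^{4-c}$. The outputs of the resulting OR $\lambda$ are its first four and its next four elements, so they are exposed.

\subparagraph{Case 3: $C\supseteq\ty{13}$}
If $\ty{123},\ty{134}\in R$, then the family $\calF_1$ of Lemma~\ref{lem:window} is admissible and has the witness $\ty{012},\ty{023}$. We are then done by Section~\ref{sec:three}. Using reversal as well, we may assume that
\begin{equation}\label{eq:ass}
\ty{123}\in R\quad\text{implies}\quad\ty{013},\ty{134}\notin R.
\end{equation}
Then one of the following holds, up to reversal.
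\begin{itemize}
\item[($\alpha$)] $\ty{123}\notin R$, and $R$ contains one of $\ty{013},\ty{0123}$ and one of $\ty{134},\ty{1234}$.
\item[($\beta$)] $\ty{013},\ty{134}\notin R$, and $R$ contains $\ty{0134}$ and one of $\ty{123},\ty{0123}$.
\end{itemize}
To see this, we go through the witnesses that \eqref{eq:ass} leaves, up to reversal. The pairs $(\ty{013},\ty{134})$, $(\ty{0123},\ty{134})$ and $(\ty{0123},\ty{1234})$ give ($\alpha$). The pair $(\ty{123},\ty{0134})$ gives ($\beta$). The pair $(\ty{0123},\ty{0134})$ gives ($\alpha$) if $\ty{134}\in R$, and ($\beta$) otherwise.

In both cases there is a gadget with inputs $P^1,P^3$ and output $P^4$. For ($\alpha$), let face $0$ be plus and face $2$ unset. For ($\beta$), let face $2$ be plus and face $0$ unset. Gluing $\nu_0$ to its output gives $\kappa$, and we put $\nu=\nu_0$.

\begin{claim}
There is a straight OR.
\end{claim}
\begin{proof}
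For ($\alpha$), let the faces $1,3$ be minus and face $2$ unset, with outputs $P^0,P^4$. For ($\beta$), we use the ground set $[7]$ and the following entries:
\begin{align*}
\text{minus: }&1237,\ 1345,\ 1347,\ 1457,\ 2567,\ 3457;\\
\text{unset: }&1234,\ 1245,\ 1247,\ 2347,\ 2356,\ 2357,\ 2456,\ 2457,\ 3467,\ 3567,\ 4567.
\end{align*}
Let $1234$ be plus. Then $1247$ is minus, since $12347$ has neither type $\ty{13}$ nor type $\ty{013}$. In $12457$ the faces $1,3$ are now minus and face $2$ is plus. Its type must be $\ty{0134}$, so $2457$ is minus. The same argument for $24567$ shows that $4567$ is minus. This is (G1).

For (G2), use the first row of the table for the output $1234$. For $4567$, use the second row if $\ty{123}\in R$ and the third if $\ty{0123}\in R$.
\[
\begin{array}{l|l}
1234,2347&12347,13457:\ty{0134};\ \ 12345:\ty{14};\ \ 23457:\ty{03}\\\hline
1245,1247,2456,&12457,13457,24567:\ty{0134};\ \ 12347:\ty{123};\\
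2457,4567&12345:\ty{12};\ \ 12456:\ty{04};\ \ 23457:\ty{01};\\
&14567,34567:\ty{03}\\\hline
\text{all except }1234&12457,13457,23567,24567:\ty{0134};\\
&12347,23457,34567:\ty{0123};\ \ 12345,23456:\ty{12};\\
&12456:\ty{04};\ \ 12357,13467,14567,23467:\ty{03}
\end{array}
\]
\end{proof}

Take two copies of a straight OR on $n\ge5$ elements. Glue the last port of one to the input $P^3$ of $\nu_0$, and the first port of the other to $P^1$. The new elements of the first copy precede $p_0$, and those of the second follow $p_4$. So we obtain a straight OR on $2n-3$ elements. Applying this construction twice gives a straight OR $\lambda$ with disjoint ports.

In all three cases Lemma~\ref{lem:red} applies. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:signotopes}}\label{sec:sig}

\subsection{The reduction in rank 3}

Let $\phi$ be a 3SAT formula, with conflicts as in Lemma~\ref{lem:red}. Each clause gets a \emph{group} of six consecutive elements. Numbering them $1,\dots,6$, we let the \emph{twin pairs} $12$, $34$ and $56$ stand for its three occurrences. Each conflict gets one element, its \emph{probe}. The probes come after all groups. The partial mapping $\sigma_\phi$ prescribes the following signs and no others.
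\begin{itemize}
\item[(S1)] In each group, $145$ is plus and $236$ is minus.
\item[(S2)] If $a<b$ lie in different twin pairs of one group, then $abh$ is plus for every probe $h$.
\item[(S3)] If a conflict has probe $h$ and twin pairs $aa'$ and $bb'$ with $a<a'<b<b'$, then $a'bh$ is plus and $ab'h$ is minus.
\end{itemize}

\begin{claim}
If $\sigma_\phi$ extends to a signotope, then $\phi$ is satisfiable.
\end{claim}
\begin{proof}
Call a twin pair $aa'$ \emph{crossed} if $aa'h$ is plus for every probe $h$. We show that each group has a crossed pair. By (S1), somewhere in the sequence $145,245,235,236$ a plus is followed by a minus. Let $h$ be any probe.
\begin{itemize}
\item Let $145$ be plus and $245$ minus. The word of $1245$ is $\wrd{??+-}$, so $124$ is plus. By (S2), the word of $124h$ is $\wrd{+?++}$, so $12h$ is plus.
\item Let $245$ be plus and $235$ minus. The word of $2345$ is $\wrd{?-+?}$, so $345$ is plus. The word of $345h$ is $\wrd{+?++}$, so $34h$ is plus.
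\item Let $235$ be plus and $236$ minus. The word of $2356$ is $\wrd{+-??}$, so $356$ is minus. The word of $356h$ is $\wrd{-++?}$, so $56h$ is plus.
\end{itemize}
Suppose that both pairs of a conflict are crossed, and use the notation of (S3). The word of $aa'bh$ is $\wrd{?+?+}$, so $abh$ is plus. Then the word of $abb'h$ is $\wrd{?+?+}$, so $ab'h$ is plus. This contradicts (S3). Hence choosing a crossed pair in each group gives a selection without conflicts.
\end{proof}

For the converse we use \emph{wiring diagrams}. These are sequences of adjacent transpositions that lead from the increasing to the decreasing order and swap each pair once. Three elements $a<b<c$ are swapped in the order $ab,ac,bc$ or in the reverse order. Give $abc$ the sign $+$ in the first case and $-$ in the second. The resulting mapping is a signotope~\cite{FW01}. Note that $abc$ is plus if its elements ever appear in the order $b,a,c$, and minus if they ever appear in the order $a,c,b$.

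\begin{claim}
If $\phi$ is satisfiable, then $\sigma_\phi$ extends to a signotope.
\end{claim}
\begin{proof}
Select one twin pair in each group, without conflicts. We first build a wiring diagram without the probes, in three phases.

In the first phase each group is permuted internally, according to its selected pair:
\begin{align*}
12:\quad&123456\to234156\to256341\to563421,\\
34:\quad&123456\to412563\to564312,\\
56:\quad&123456\to126345\to634125\to653412.
\end{align*}
Along each arrow the set of inversions grows. So each row can be realized by adjacent transpositions that swap no pair twice. Each row displays the orders $4,1,5$ and $2,6,3$, which gives (S1). At the end, all pairs in a group have been swapped except the two unselected twin pairs, and all twins are adjacent.

In the second phase we treat twin pairs as units, and we exchange adjacent units that are in increasing order until none are left. Consider the exchange of the units $aa'$ and $bb'$ of a conflict, where $a<a'<b<b'$. If $aa'$ is unselected, move first $a'$ and then $a$ past the other unit. Otherwise $bb'$ is unselected, and we move first $b$ and then $b'$ past the other unit. In both cases, halfway through, $a'b$ has been swapped and $ab'$ has not. Call this the \emph{moment} of the conflict.

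In the third phase we swap the unselected twins.

Now we add the probes, which start at the right end. Before the first phase, permute them among themselves into the order of their moments, swapping no pair twice. At its moment, each probe moves to the left past all elements of all groups. After the third phase, perform the remaining swaps among the probes. This is a wiring diagram on all elements.

For a probe $h$ and elements $a<b$ of groups, the tuple $abh$ is plus exactly if $ab$ is swapped before the moment of $h$. All moments lie in the second phase, so (S2) holds. The choice of the moments gives (S3).
\end{proof}

\subsection{Higher rank}

We reduce rank $r$ to rank $r+1$ by the known expansion of signotopes (see~\cite{Ram97,FW01}). Given a partial mapping on $[n]$, copy the entry of each tuple $X$ to $X\cup\{n+1\}$, and leave all other tuples of rank $r+1$ unset. For a packet $P\subseteq[n]$ of rank $r$, the word of $P\cup\{n+1\}$ is one letter followed by the word of $P$. So a completion of the new instance gives a completion of the old one.

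Conversely, let $\sigma$ complete the old instance. Define $\sigma'(T)=\sigma(T\setminus\{\max T\})$ for all $(r+1)$-subsets $T$ of $[n+1]$. The word of a packet $Q$ under $\sigma'$ is the word of $Q\setminus\{\max Q\}$ under $\sigma$ with its first letter doubled. Hence $\sigma'$ is a signotope, and it completes the new instance.\qed

\section{Proofs of the remaining statements}\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:counts}]
For (c), an alternating word has at least two plus signs. Changing one or the other to minus gives a witness.

For (a) and (b) we count Horn families. Describe a word by its set of plus positions. Only sets without two consecutive positions can be forbidden, and the Horn condition says that unions of allowed sets are allowed. The status of the empty set is free and contributes a factor $2$.

For $r=3$ the other relevant sets are the vertices and edges of the path $2,0,3,1$. An edge must be allowed if both its vertices are. Fix which ends of the path are allowed. If there are $0$, $1$ or $2$ of them, then the inner vertices and the edges admit $28$, $22$ or $17$ choices. For $0$ and $2$ allowed ends, $6$ and $5$ of these choices are invariant under reversal. So there are $2(28+2\cdot22+17)=178$ Horn families, of which $22$ are invariant. They form $100$ of the $(2^8+2^5)/2=144$ classes.

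For $r=4$ we have the path $0,3,1,4$ and the five further sets $2,02,04,24,024$. Given $0$, $1$ or $2$ allowed ends of the path, these five sets admit $23$, $16$ or $6$ choices. In the first and last case, $11$ and $4$ of them are invariant. So there are
\[
2(28\cdot23+2\cdot22\cdot16+17\cdot6)=2900
\]
Horn families, of which $2(6\cdot11+5\cdot4)=172$ are invariant. They form $1536$ of the $(2^{13}+2^9)/2=4352$ classes, and one of them is the empty family.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Forbid the types that contain exactly two or all four of $0,1,2,3$. Then $\ty{012},\ty{123}$ is a witness. Each constraint involves only tuples with the same last $r-3$ elements. So an instance splits into polynomially many independent instances of rank $3$, and we may assume $r=3$.

A \emph{star} on a set $W$ with $|W|\ge3$ consists of all triples of $W$ through one of its elements. The \emph{tight components} of a set of triples are the components of the graph that joins triples sharing two elements. Axenovich et al.~\cite{ABGMW} proved that no four elements span exactly two or four triples if and only if every tight component is a star. A star covers all pairs of $W$, so the ground sets of two such components share at most one element.

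Start with the prescribed minus triples, regarded as sets. As long as two sets share at least two elements, replace them by their union. By induction, in every completion each set lies in the ground set of one star. As it contains a minus triple, it induces a star itself. So it is necessary that each final set carries a star consistent with the prescribed signs, which we test by trying all centres. This is also sufficient: take these stars and make all other triples plus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
Choose $\calF$ uniformly at random and condition on which constant words it contains. After exchanging the signs if necessary, we have $\emptyset\in R$. The families $\calF_0,\calF_4,\calF_8,\dots$ of Lemma~\ref{lem:window} are independent, and there are $\lfloor(r+1)/4\rfloor$ of them. With probability $2^{-10}$, such a family forbids $\ty{02}$ and allows the four singletons and $\ty{01},\ty{03},\ty{23},\ty{012},\ty{023}$. It is then admissible and not Horn. If this happens at least once, then $\calF$-\Comp{} is \NP-complete by Theorem~\ref{thm:main} and Lemma~\ref{lem:window}.
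\end{proof}

\section{Conclusion}

For admissible families, the complexity of \Comp{} can be read off from the allowed types without a gadget search. We have not classified all families, even in rank $3$. Proposition~\ref{prop:sharp} shows that such a classification must include further algorithms, and Theorem~\ref{thm:signotopes} shows that hardness also occurs where gadgets cannot be padded with a constant sign. A natural next step is to classify the families that allow all words with at most one minus sign.

\end{document}
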